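\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\lin}{^{\mathrm{lin}}}
\newcommand{\aff}{^{\mathrm{aff}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The Exact Price of Linear Feedback for Discrete Time Systems with Random Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for linear systems with i.i.d.\ random parameters search over linear gains. This loses nothing for the second moment of the state, but sampling errors and tails depend on the other moments. We determine the loss for those moments. For $1\le p\le\infty$, the worst ratio between the best $L^p$ growth rate of a gain and that of an arbitrary causal control is exactly a projection constant of $L^p$. In dimension $n$ it lies between $\frac12n^{|1/2-1/p|}$ and $n^{|1/2-1/p|}$, and the same order holds for $p<1$. For robust stabilization ($p=\infty$) it equals $4/3$ in the plane and the golden ratio in dimension three. For every $p>2$ we give a planar system that a saturated feedback stabilizes surely, while every linear controller makes the $p$-th moment diverge. Finally, we show that a nonlinear feedback achieving any attainable finite moment of the cost can be learned from samples of the parameters.

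\noindent{\bf Key words}: linear quadratic control, random parameters, moment stabilization, heavy tails, nonlinear feedback, projection constants

\noindent{\bf AMS subject classification}: 93E15, 93E35, 49N10, 46B07
\end{abstract}

\section{Introduction}

Kalman~\cite{kalman} posed the linear quadratic (LQ) problem for systems whose matrices are redrawn independently at every step. The optimal control is a linear gain. Moreover, if any control stabilizes the second moment, then some gain does~\cite{athans,dekoning}.

Learning methods therefore search over gains. Fazel et al.~\cite{fazel} proved global convergence of policy gradient for constant matrices, and Gravell et al.~\cite{gravell} did so for structured multiplicative noise. Du et al.~\cite{du} treated general random parameters by Q-learning. Li~\cite{li}, whose paper is our starting point, proved convergence of model-free policy gradient for bounded parameters with no structure. That analysis rests on the sub-Gaussianity of the state. The sub-Gaussian constant obtained there grows exponentially in time, and the number of rollouts inherits a factor exponential in their length.

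For a given gain such growth is to be expected, since products of random matrices produce power laws~\cite{kesten,smith}. This leaves a basic question. \emph{Are heavy tails forced by the system, or by the restriction to linear policies?} Equivalently, how close does linear feedback come to the best possible growth rate of the $p$-th moment?

Apart from $p=2$, little is known. For scalar systems with a random input gain, Ranade and Sahai~\cite{ranade} showed that linear memoryless feedback is optimal for every moment. The case $p=\infty$ is robust stabilization under time-varying uncertainty. There the examples of Petersen~\cite{petersen} and of Blanchini and Megretski~\cite{blanchini} show that nonlinear feedback can be strictly better; see also~\cite{shakouri} for constant unknown parameters. These separations are qualitative. Gaps of square-root order are known in two different problems: affine policies in two-stage robust optimization~\cite{bertsimas}, and quadratic Lyapunov functions for uncontrolled systems~\cite{ando}. To our knowledge, the size of the gap for vector systems has not been determined for any $p\ne2$.

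We identify it exactly for $p\ge1$, and up to a factor depending only on $p$ for $p<1$. The main new step is a reduction, in both directions, of the control problem to a problem about projections. The estimates for projections use classical ideas: the determinant argument of Lewis~\cite{lewis} and the Hadamard matrices of Sobczyk~\cite{sobczyk}. Bounds of the same order for $p<1$ occur in Peck~\cite{peck}. Projections have also been used to compare linear and nonlinear numerical algorithms~\cite{mathe}.

\subsection{Problem formulation and preliminaries}

The state $x_t\in\R^n$ and the control $u_t\in\R^m$ satisfy
\begin{equation}\label{eq:sys}
x_{t+1}=\Lambda_{t+1}z_t,\qquad z_t=(x_t,u_t),\qquad x_0=x,
\end{equation}
where the matrices $\Lambda_t=[A_t,B_t]$ are independent copies of $\Lambda=[A,B]$. The cost is
\[
J=\sum_{t\ge0}\left(x_t\T Q_{t+1}x_t+u_t\T R_{t+1}u_t\right).
\]
The weights are positive semi-definite, and the triples $(\Lambda_t,Q_t,R_t)$ are i.i.d. By \emph{unit weights} we mean $Q=I$ and $R=I$.

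A \emph{control} is a sequence of Borel functions $u_t=u_t(\omega_0,\Lambda_1,\dots,\Lambda_t)$, where $\omega_0$ is an independent source of randomness. Let $\mathcal F_t$ be generated by these arguments. The initial state is deterministic; a random one is handled by conditioning. A \emph{static feedback} has the form $u_t=\psi(x_t)$, and a \emph{gain} has the form $u_t=-Lx_t$. Our lower bounds cover a much wider class than gains.

\begin{definition}
A control is \emph{affine} if $u_t=w_t-L_tx_t$ for all $t\ge1$, where $w_t$ and $L_t$ are $\mathcal F_{t-1}$-measurable.
\end{definition}

This class contains time-varying gains and linear dynamic controllers of any order. It also contains the randomly perturbed gains and the additive exploration noise used by policy gradient methods.

Whenever an exponent $p\in(0,\infty]$ is considered, we make the following assumption.

\begin{assumption}\label{ass:1}
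$\|\Lambda\|\in L^p$.
\end{assumption}

The growth rate of the $p$-th moment is
\[
\rho_p(x,u_\cdot)=\inf\Big\{r>0:\ \sup_t r^{-t}\|x_t\|_{L^p}<\infty\Big\}.
\]
We compare the three optimal rates
\begin{gather*}
\rho_p^*=\sup_x\inf_{u_\cdot}\rho_p(x,u_\cdot),\qquad
\rho_p\aff=\sup_x\inf_{u_\cdot\text{ affine}}\rho_p(x,u_\cdot),\\
\rho_p\lin=\inf_L\sup_x\rho_p(x,-Lx_\cdot).
\end{gather*}
Clearly $\rho_p^*\le\rho_p\aff\le\rho_p\lin$. Multiplying $\Lambda$ by $c>0$ multiplies each rate by $c$.

\begin{remark}\label{rk:z}
The value of $\rho_p^*$ is unchanged if $x_t$ is replaced by $z_t$ in its definition. Indeed, projecting the controls onto the orthogonal complement of $\{u:Bu=0\text{ a.s.}\}$ does not alter the states. On that complement $\|Bu\|_{L^p}\ge c|u|$. By independence and~\eqref{eq:sys}, we then have $\|u_t\|_{L^p}\le C(\|x_t\|_{L^p}+\|x_{t+1}\|_{L^p})$.
\end{remark}

\begin{remark}\label{rk:J}
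With unit weights and $2\le p<\infty$, we have $\rho_p^*<1$ if and only if from every $x$ some control has $\E[J^{p/2}]<\infty$. One direction follows from Remark~\ref{rk:z} and Minkowski's inequality. For the other, dominated convergence gives $\E|x_t|^p\to0$. Superposing the controls for a basis of initial states gives a time $T$ with $\|x_T\|_{L^p}\le|x|/2$ for all $x$, and we restart every $T$ steps. In the same way, $\rho_p\lin<1$ if and only if one gain has $\E[J^{p/2}]<\infty$ from every $x$.
\end{remark}

\subsection{Our contributions}

\begin{itemize}
\item For $1\le p\le\infty$ we identify the best constant in $\rho_p\lin\le\lambda\rho_p^*$ in every dimension. Its order is $n^{|1/2-1/p|}$, and this order persists for $p<1$. Affine controls do no better in the worst case.
\item We show that, even in fixed dimension, the classical equivalence of linear and nonlinear stabilizability at $p=2$ has no extension to nearby exponents.
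\item We give a finite-sample guarantee for learning a nonlinear feedback that attains the moments which linear policies miss.
\end{itemize}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and $\ell_p^d$ for $\R^d$ with the norm $\|\cdot\|_p$. The standard basis is $(e_j)$. For a random vector, $\|\xi\|_{L^p}=(\E|\xi|^p)^{1/p}$. When $p=\infty$, such expressions are read as essential suprema. We put $\alpha=|1/2-1/p|$, and $p'$ is the exponent conjugate to $p\ge1$. For $p<1$, a \emph{$p$-norm} is defined like a norm, with the triangle inequality replaced by $G(z+z')^p\le G(z)^p+G(z')^p$. The positive constants $c,C$ may depend on the system and on $p$, but not on $t$, $x$ or the control.

\subsection{Outline}

Section~\ref{sec:main} states the results. Section~\ref{sec:ex} constructs the examples that prove Theorem~\ref{thm:tails}. Sections~\ref{sec:price} and~\ref{sec:learn} prove Theorems~\ref{thm:price} and~\ref{thm:learn}. The lemmas are proved in Appendix~\ref{sec:app}.

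\section{Main results}\label{sec:main}

The central result is Theorem~\ref{thm:price}. Theorem~\ref{thm:tails} concerns the tails of the state, and Theorem~\ref{thm:learn} treats the case of an unknown law.

\subsection{The price of linear feedback}

\begin{definition}
Let $Z$ be a finite-dimensional normed space and let $q\colon Z\to\R^n$ be linear and onto. The \emph{lifting constant} of $q$ is
\[
\lambda(Z,q)=\min\{\|P\|:\ P\text{ is a projection on }Z\text{ with }\ker P=\ker q\}.
\]
For $1\le p\le\infty$, let $\lambda_p(n)$ be the supremum of $\lambda(Z,q)$ over all $d$, all subspaces $Z\subset\ell_p^d$ and all such $q$.
\end{definition}

These projections are exactly the maps $Tq$ with $T\colon\R^n\to Z$ linear and $qT=I$.

Let $\lambda(n)$ be the \emph{maximal absolute projection constant}. It is the supremum, over $n$-dimensional subspaces of real Banach spaces, of the infimal norm of a projection onto the subspace. Subspaces of the spaces $\ell_\infty^d$ suffice in this supremum. It is known~\cite{chalmers,deregowska} that
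\[
\lambda(2)=\frac43,\qquad\lambda(3)=\frac{1+\sqrt5}2,\qquad\lambda(7)=\frac52,\qquad\lambda(23)=\frac{14}3 .
\]

\begin{theorem}[Exact price of linear feedback]\label{thm:price}
Let $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] Every system satisfying Assumption~\ref{ass:1} has
\[
\rho_p\lin\le\min\{\lambda_p(n),\,1+\lambda_{p'}(m)\}\;\rho_p^*.
\]
\item[(ii)] For every $\lambda<\lambda_p(n)$ there is a system of state dimension $n$, with $\Lambda$ taking finitely many values, such that $\rho_p^*\le1$ and $\rho_p\aff>\lambda$.
\item[(iii)] We have $\frac12n^{\alpha}\le\lambda_p(n)\le n^{\alpha}$ and $\lambda_1(n)=\lambda_\infty(n)=\lambda(n)$. Moreover, $\lambda_p(n)=1$ if and only if $p=2$ or $n=1$.
\end{enumerate}
For $0<p<1$ the following holds, with constants $c_p,C_p>0$ depending only on $p$.
\begin{enumerate}
\item[(iv)] Every system satisfying Assumption~\ref{ass:1} has $\rho_p\lin\le C_pn^\alpha\rho_p^*$. For every $n$, some finitely valued $\Lambda$ with $m=n$ has $\rho_p^*\le1$ and $\rho_p\aff\ge c_pn^\alpha$.
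\end{enumerate}
\end{theorem}

Thus, for $p\ge1$,
\[
\sup\frac{\rho_p\lin}{\rho_p^*}=\sup\frac{\rho_p\aff}{\rho_p^*}=\lambda_p(n),
\]
where the suprema run over systems of state dimension $n$ with $\rho_p^*>0$. If $m$ is fixed as well, the proof places both suprema between $\frac12\min\{m,n\}^\alpha$ and $2\min\{m,n\}^\alpha$.

For $p=\infty$ and finitely valued $\Lambda$, only the set of values matters, so the theorem is a statement of robust control. For instance, if any causal controller stabilizes a planar system under arbitrary switching at a rate below $3/4$, then a constant gain stabilizes it. The number $3/4$ cannot be increased.

\subsection{Tails of the state process}

By Theorem~\ref{thm:price} with $p=2$, a system that can be stabilized surely can be stabilized in mean square by a gain. The next result shows that no higher moment can be promised. It also gives a counterpart below the exponent two.

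\begin{theorem}[Linear feedback forces heavy tails]\label{thm:tails}\quad
\begin{enumerate}
\item[(a)] For every $p>2$ there are a finitely valued system with $n=2$, $m=1$, and numbers $r<1<b$ with the following properties. Under a Lipschitz static feedback, $|z_t|\le Cr^t|x|$ for every realization. Under every affine control, $\|x_t\|_{L^p}\ge cb^t|x|$.
\item[(b)] For $m=n=2^k$ with $k\ge4$, there is a finitely valued system with $\|\Lambda\|\le\sqrt n$ and $\E|\Lambda z|^2=|z|^2/8$ with the following properties. Under a static feedback, $|z_t|\le\sqrt{2n}\,2^{-t}|x|$ for all $t\ge1$ and every realization. Under every affine control, $\|x_t\|_{L^p}$ grows at least exponentially whenever $x\ne0$ and $p>2+8/(k-3)$.
\item[(c)] For every $0<p<2$ there is a system with bounded $\Lambda$, $n=8$ and $m=4$ with the following properties. Under a static feedback, $\E|z_t|^p$ decays exponentially. For Lebesgue almost every $x$ and every affine control, $|x_t|\to\infty$ at least exponentially, almost surely.
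\end{enumerate}
\end{theorem}

Take the system in (a) with $p\le4$, unit weights and a standard Gaussian initial state. It satisfies all the assumptions of~\cite{li}. At every gain, the second moment of the rollout cost grows exponentially with the rollout length. Under the nonlinear feedback, the state is sub-Gaussian with an exponentially decaying constant, and $J\le C|x_0|^2$.

Part (b) shows that this can happen far from the mean-square threshold. With unit weights, the optimal expected cost of that system is $\frac87|x|^2$. The order of the exponent in (b) is sharp. Indeed, if $\rho_\infty^*\le\frac12$ and $n=2^k$, then Theorem~\ref{thm:price} gives $\rho_p\lin<1$ for $2\le p<2+4/(k-2)$.

\subsection{Learning a nonlinear feedback}

We now suppose that the law of $\Lambda$ is unknown and that, as in~\cite{du}, independent samples of $\Lambda$ are available.

\begin{assumption}\label{ass:2}
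We have $2\le p<\infty$ and $\rho_p^*<1$. For some $K\ge1$, $\max\{\|\Lambda\|,\|Q\|,\|R\|\}\le K$ almost surely.
\end{assumption}

Define
\[
W(x)=\inf_{u_\cdot}\E\sum_{t\ge0}|z_t|^p,\qquad H=\sup_{|x|=1}W(x).
\]
Lemma~\ref{lem:bellman} shows that $1\le H<\infty$.

\begin{algorithm}[H]
\caption{Empirical value iteration for the $p$-th moment}\label{alg:1}
\begin{algorithmic}[1]
\STATE Draw independent samples $\Lambda^{(1)},\dots,\Lambda^{(N)}$ and set $\widehat W_0=0$.
\STATE For $j=0,\dots,l$, with $z=(x,u)$, define
\[
\widehat W_{j+1}(x)=\min_u\Big\{|z|^p+\frac1N\sum_{i=1}^N\widehat W_j(\Lambda^{(i)}z)\Big\}.
\]
\STATE Return the feedback $\widehat\psi$ that maps $x$ to the minimizer at stage $j=l$.
\end{algorithmic}
\end{algorithm}

The minimizer is unique by strict convexity. Evaluating $\widehat\psi(x)$ is a convex program on a tree with $O(N^l)$ nodes.

\begin{theorem}\label{thm:learn}
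Let Assumption~\ref{ass:2} hold and let $\epsilon,\delta\in(0,1)$. Suppose that
\[
N\ge\frac{128H^4K^{2p}}{\epsilon^2}\Big((n+m)\log\frac{96pH^2K^p}{\epsilon}+\log\frac2\delta\Big),
\qquad l\ge H\log\frac{8H}\epsilon .
\]
Then, with probability at least $1-\delta$ over the samples, the following hold for all $x$.
\begin{enumerate}
\item[(i)] Under $\widehat\psi$, we have $\E\sum_t|z_t|^p\le(1+\epsilon)W(x)$.
\item[(ii)] Let $L$ be any mean-square stabilizing gain. Use $L$ before time $T$ and $\widehat\psi$ afterwards. Then $\E[J^{p/2}]<\infty$ for every $T$, and $\E[J]$ tends to the expected cost of $L$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

In (ii), $L$ may be the output of policy gradient. Its expected cost is then preserved to any accuracy, and the moment of order $p/2$ becomes finite. By Remark~\ref{rk:J}, with unit weights this covers every such moment that any control can make finite. The theorem bounds the number of samples; it does not give polynomial running time.

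\section{Explicit examples}\label{sec:ex}

In this section we prove Theorem~\ref{thm:tails}. Parts (a) and (b), like the lower bounds in Theorem~\ref{thm:price}, use parameter matrices of rank one.

\begin{lemma}[Rank-one systems]\label{lem:rank}
Let $\Lambda=v\varphi\T$, where $v\in\R^n$ and $\varphi\in\R^{n+m}$ are independent and finitely valued. Assume that $\Prob(v\neq0)>0$ and that the values of $\varphi$ span $\R^{n+m}$. Assume also that $v$ is symmetric if $p\ge1$, and that $\Prob(v=0)\ge\frac12$ if $p<1$. Put
\[
V(x)=\min_u\|\varphi\T(x,u)\|_{L^p},\quad a=\|V(v)\|_{L^p},\quad b=\inf_L\|\varphi\T(v,-Lv)\|_{L^p}.
\]
For $t\ge1$ write $x_t=Y_tv_t$, where $Y_t=\varphi_t\T z_{t-1}$.
\begin{enumerate}
\item If a static feedback $\psi$ is linear on each line through the origin, then
\[
Y_{t+1}=Y_t\,\varphi_{t+1}\T(v_t,\psi(v_t)).
\]
One such feedback has growth rate at most $a$.
\item Every affine control satisfies $\|x_t\|_{L^p}\ge cb^{t-1}|x|$ for $t\ge1$.
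\end{enumerate}
\end{lemma}

\subsection{A planar system}

\noindent{\bf Set up:} We may assume $p<\infty$. Choose $s\in(0,1)$ with $2^{-p}s^{2-p}\ge48$, and put $\theta=s^2/16$.
\begin{itemize}
\item With probability $1-\theta$, $v$ is uniform on the four points $(\pm1,\pm s)$. Otherwise it is uniform on $(0,\pm1)$.
\item With probability $1-\theta$, $\varphi$ is uniform on $\{(1,-1,1),(1,1,-1)\}$. Otherwise $\varphi=(0,0,1/s)$.
\end{itemize}
In each case we call the second alternative \emph{rare}.

\medskip\noindent{\bf Nonlinear feedback:} For $x=(y,y')$, let $\psi(x)$ be $y'$ clipped to the interval $[-s|y|,s|y|]$. This map is Lipschitz and is linear on lines through the origin. Up to sign, $(v,\psi(v))$ equals $(1,s,s)$, $(1,-s,-s)$ or $(0,1,0)$. Hence $|\varphi\T(v,\psi(v))|\le1$ always.

\medskip\noindent{\bf Linear feedback:} Let $-Lx=\gamma y+\beta y'$ and $X=\varphi\T(v,-Lv)$. Given that neither $v$ nor $\varphi$ is rare, $|X|$ has the law of $|1+\sigma(\gamma+\sigma'(\beta-1)s)|$, where $\sigma,\sigma'$ are independent uniform signs. Its second moment is at least $1+(\beta-1)^2s^2$, and hence so is its $p$-th moment. Given that both are rare, $|X|=|\beta|/s$. Therefore
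\[
\E|X|^p\ge\Big(1-\frac{s^2}8\Big)\big(1+(\beta-1)^2s^2\big)+\frac{s^{4-p}|\beta|^p}{256}.
\]
If $|\beta|\ge\frac12$, the last term is at least $3s^2/16$. Otherwise $(\beta-1)^2\ge\frac14$. In both cases $\E|X|^p\ge1+s^2/16$.

Now multiply $\varphi$ by a number $r<1$ with $r^p(1+s^2/16)>1$. Lemma~\ref{lem:rank} gives part (a).

\subsection{A higher dimensional system}\label{sec:had}

\noindent{\bf Set up:} Let $d\ge2$ be a power of two. Let $S$ be the $d\times d$ Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, with columns $h_j$. It is symmetric with entries $\pm1$, and $S^2=dI$, $\tr S=0$. So its eigenspaces $E_\pm$ for the eigenvalues $\pm\sqrt d$ have dimension $d/2$. Since $S-\sqrt dI$ maps into $E_-$, every projection $P$ with kernel $E_-$ satisfies
\begin{equation}\label{eq:had}
PS=\sqrt d\,P,\qquad\tr P=d/2 .
\end{equation}

Take $d=2n=2^{k+1}$. Let $x$ and $u$ be orthonormal coordinates on $E_+$ and $E_-$, and let $q(x,u)=x$. Let $v$ be uniform on the vectors $\pm qh_j$, and let $\varphi$ be uniform on the vectors $e_i/2$. Then $\|\Lambda\|\le\sqrt d/2$. Also $\E|v|^2=d/2$ and $\E(\varphi\T z)^2=|z|^2/(4d)$, so $\E|\Lambda z|^2=|z|^2/8$.

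\medskip\noindent{\bf Nonlinear feedback:} We have $\langle qh_i,qh_j\rangle=(d\delta_{ij}+\sqrt dS_{ij})/2$. As $d\ge32$, the vectors $qh_j$ have length at least one and no two are parallel. Define $\psi$ on the line through $qh_j$ by requiring $(x,\psi(x))\in\R h_j$, and put $\psi=0$ elsewhere. Then $|Y_1|\le|x|/2$. For $t\ge1$ we have $|Y_{t+1}|=|Y_t|/2$ and $|z_t|=\sqrt d\,|Y_t|$.

\medskip\noindent{\bf Linear feedback:} The map $P(x,u)=(x,-Lx)$ is a projection with kernel $E_-$. By~\eqref{eq:had} and Jensen's inequality,
\[
\E|\varphi\T(v,-Lv)|^p=\frac1{2^pd^2}\sum_{i,j}|(PS)_{ij}|^p\ge\frac{d^{p/2}}{2^pd^2}\sum_j|P_{jj}|^p\ge\frac{d^{p/2-1}}{4^p}.
\]
Hence $b\ge d^{1/2-1/p}/4$, which exceeds one when $p>2+8/(k-3)$. Lemma~\ref{lem:rank} gives part (b).

\subsection{A system below the mean-square threshold}

\noindent{\bf Set up:} Let $0<p<2$ and $\theta=s^{1+p/2}$. Take $s\in(0,1)$ so small that $\theta\le\frac12$ and $2s^2<p\theta/128$, and put $r=e^{-\theta/128}$. Write $x=(y,y')\in\R^4\times\R^4$, and let $u\in\R^4$. One step of the system is
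\[
(y,y',u)\mapsto r\,\big(y+O\xi,\ \chi\,(y+O\xi)\big),
\]
with three independent random choices:
\begin{itemize}
\item $O$ is a Haar distributed orthogonal $4\times4$ matrix.
\item $\xi=u-y'$ with probability $1-\theta$, and $\xi=u/s$ otherwise.
\item $\chi$ is uniform on $\{\pm s\}$ with probability $1-\theta$, and uniform on $\{\pm1\}$ otherwise.
\end{itemize}
Thus $x_t=(y_t,\chi_ty_t)$ for $t\ge1$. Let $\mathcal G_t$ be generated by $\omega_0$ and all choices up to time $t$ except $\chi_t$. Then $y_t$ is $\mathcal G_t$-measurable. Write $y_{t+1}=r(y_t+O_{t+1}\xi_t)$, and put $\tau_t=|\xi_t|/|y_t|$ when $y_t\ne0$.

\medskip\noindent{\bf Nonlinear feedback:} Take $u=y'$ if $|y'|\ge|y|$, and $u=0$ otherwise. For $t\ge1$ and given $\mathcal G_t$, the ratio $\tau_t$ equals $s$ with probability $(1-\theta)^2$. It equals $1/s$ with probability $\theta^2$, and is zero otherwise. Jensen's inequality gives $\E|y+O\xi|^p\le(|y|^2+|\xi|^2)^{p/2}$ for fixed $y,\xi$. Also $(1+\tau^2)^{p/2}\le1+\min\{\tau^2,\tau^p\}$. Hence
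\[
\E|y_{t+1}|^p\le r^p(1+s^2+\theta^2s^{-p})\,\E|y_t|^p=r^p(1+2s^2)\,\E|y_t|^p ,
\]
and $r^p(1+2s^2)<1$ by the choice of $s$.

\medskip\noindent{\bf Linear feedback:} The angle $\vartheta$ between a fixed direction and a uniform direction in $\R^4$ has density $(1-\cos2\vartheta)/\pi$ on $[0,\pi]$. Put $g(\tau)=\E\log|1+\tau e^{i\vartheta}|$. The power series of the logarithm gives $g(\tau)=\tau^2/4$ for $\tau\le1$. It follows that $g(\tau)=\log\tau+1/(4\tau^2)$ for $\tau\ge1$. So $g\ge0$, and $g(\tau)\ge1/16$ for $\tau\ge\frac12$. Moreover,
\[
\log\sin\vartheta\le\log|1+\tau e^{i\vartheta}|-\log^+\tau\le\log2 ,
\]
so the variance of $\log|1+\tau e^{i\vartheta}|$ is bounded uniformly in $\tau$.

Let $y_0\ne0$. Then almost surely $y_t\ne0$ for all $t$. For $t\ge1$ an affine control has the form $u_t=\gamma+\chi_t\beta$, with $\mathcal G_t$-measurable vectors $\gamma,\beta$. There are two cases.
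\begin{itemize}
\item If $|\beta-y_t|\ge|y_t|/2$, then one of the values $\chi_t=\pm1$ gives $|u_t-\chi_ty_t|\ge|y_t|/2$.
\item Otherwise $|\beta|\ge|y_t|/2$, and one of the values $\chi_t=\pm s$ gives $|u_t|/s\ge|y_t|/2$.
\end{itemize}
In both cases $\Prob(\tau_t\ge\frac12\mid\mathcal G_t)\ge\theta(1-\theta)/2\ge\theta/4$. The two sequences
\[
\log\frac{|y_{t+1}|}{r|y_t|}-g(\tau_t),\qquad
\mathbf 1_{\{\tau_t\ge1/2\}}-\Prob(\tau_t\ge\tfrac12\mid\mathcal G_t)
\]
are martingale differences with bounded variances. By the strong law for martingales, almost surely
\[
\liminf_{t\to\infty}\frac1t\log|y_t|\ge\log r+\frac{\theta}{64}=\frac\theta{128}>0 .
\]
This proves part (c), and Theorem~\ref{thm:tails} follows.\qed

\section{Analysis of the price of linear feedback}\label{sec:price}

The proof of the upper bound has two steps. We first encode all causal controls in a single norm on state-control pairs. We then replace the nonlinear minimizer of this norm by a linear map, and the loss is a lifting constant. For the lower bound we realize an arbitrary lifting problem as a rank-one system.

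\subsection{A norm built from trajectories}

For $p\ge1$, let $\mathcal Q_p$ be the class of quotient norms of subspaces of the spaces $\ell_p^d$. These are the norms
\[
G(z)=\min\{\|\zeta\|_p:\zeta\in Z,\ \pi\zeta=z\},
\]
where $Z\subset\ell_p^d$ and $\pi\colon Z\to\R^{n+m}$ is linear and onto. The next lemma is a controlled version of the norm construction of Rota and Strang~\cite{rota}.

\begin{lemma}[Trajectory norm]\label{lem:norm}
Let $r>\rho_p^*$. There is a norm $G$ on $\R^{n+m}$, or a $p$-norm if $p<1$, such that $V(x)=\min_uG(x,u)$ satisfies
\begin{equation}\label{eq:key}
\|V(\Lambda z)\|_{L^p}\le r\,G(z)\qquad\text{for all }z.
\end{equation}
If $p\ge1$, then for each $\epsilon>0$ some $G'\in\mathcal Q_p$ satisfies $G\le G'\le(1+\epsilon)G$. If $p=2$, then $G$ comes from an inner product.
\end{lemma}

\subsection{Linear selections and lifting constants}

\begin{lemma}[Linear selection]\label{lem:select}
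There is a matrix $L$ such that
\[
G(x,-Lx)\le\kappa\min_uG(x,u)\qquad\text{for all }x
\]
in each of the following cases.
\begin{enumerate}
\item $p\ge1$, $G\in\mathcal Q_p$ and $\kappa=\min\{\lambda_p(n),1+\lambda_{p'}(m)\}$.
\item $p<1$, $G$ is a $p$-norm and $\kappa=3\sqrt n\,(4n)^{1/p-1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Size of the lifting constant]\label{lem:size}
The assertions of Theorem~\ref{thm:price}(iii) hold. In addition, $\lambda(\ell_p^d,q)\ge d^\alpha/2$ when $\ker q$ is the space $E_-$ of Section~\ref{sec:had}.
\end{lemma}

\begin{lemma}[A bad kernel for $p<1$]\label{lem:kashin}
Let $0<p<1$ and $d=2n$. There is an $n$-dimensional subspace of $\R^d$ such that every projection $P$ with this kernel satisfies $\sum_{i,j}|P_{ij}|^p\ge c_p'\,d^{2-p/2}$. The constant $c_p'>0$ depends only on $p$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:price}}

\begin{proof}
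Part (iii) is Lemma~\ref{lem:size}.

\medskip\noindent{\bf Step 1: upper bounds.} Fix $r>\rho_p^*$ and $\epsilon>0$, and take $G$ and $V$ from Lemma~\ref{lem:norm}. Apply Lemma~\ref{lem:select} to $G'$ if $p\ge1$, and to $G$ if $p<1$. This gives a gain with $G(x,-Lx)\le(1+\epsilon)\kappa V(x)$. By~\eqref{eq:key},
\begin{equation}\label{eq:lyap}
\|V((A-BL)x)\|_{L^p}\le(1+\epsilon)\kappa r\,V(x)\qquad\text{for all }x.
\end{equation}
By independence, the closed loop satisfies $\|V(x_t)\|_{L^p}\le((1+\epsilon)\kappa r)^tV(x)$. Since $V$ is comparable to $|\cdot|$, we get $\rho_p\lin\le(1+\epsilon)\kappa r$. Letting $\epsilon\downarrow0$ and $r\downarrow\rho_p^*$ proves (i) and the first half of (iv).

\medskip\noindent{\bf Step 2: lower bound for $p\ge1$.} Choose $Z\subset\ell_p^d$ and $q$ with $\lambda(Z,q)>\lambda$. We may assume $m=\dim\ker q\ge1$, because every lifting constant is at least one, with equality when the kernel is trivial. Choose coordinates $(x,u)$ on $Z$ with $q(x,u)=x$. Let $\varphi$ be $d^{1/p}$ times a uniformly chosen coordinate functional of $\ell_p^d$, restricted to $Z$. Then $\|\varphi\T z\|_{L^p}=\|z\|_Z$.

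With $V$ as in Lemma~\ref{lem:rank}, we have
\[
\lambda(Z,q)=\min_L\max_{V(x)=1}f_x(L),\qquad f_x(L)=\|(x,-Lx)\|_Z .
\]
The functions $f_x$ are convex, they are jointly continuous in $(x,L)$, and the index set is compact. So the subdifferential of their maximum is the convex hull of the subdifferentials of the active $f_x$~\cite[Section D.4.4]{hul}. At a minimizer $L_0$ this hull contains zero. Hence there are finitely many active points $x^{(j)}$ and probability weights $\mu_j$ such that $L_0$ also minimizes $\sum_j\mu_jf_{x^{(j)}}$. It follows that
\[
\sum_j\mu_jf_{x^{(j)}}(L)\ge\lambda(Z,q)\qquad\text{for every }L.
\]
Let $v$ take each of the values $\pm x^{(j)}$ with probability $\mu_j/2$. In Lemma~\ref{lem:rank} we then have $a=1$, and
\[
b=\inf_L\|f_v(L)\|_{L^p}\ge\inf_L\E f_v(L)\ge\lambda(Z,q)>\lambda .
\]
This proves (ii).

If both $n$ and $m$ are prescribed, let $d$ be the power of two with $d/2\le\min\{m,n\}<d$. Apply the construction to the pair in Lemma~\ref{lem:size}, and pad $\Lambda$ with zero rows and columns. This gives the ratio $\frac12\min\{m,n\}^\alpha$ claimed after the theorem.

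\medskip\noindent{\bf Step 3: lower bound for $p<1$.} Let $d=2n$. Choose coordinates $(x,u)$ on $\R^d$ so that $q(x,u)=x$ has the kernel given by Lemma~\ref{lem:kashin}. Let $\varphi$ be uniform on the $d$ standard coordinate functionals. Let $v=0$ with probability $\frac12$, and otherwise let $v=qe_j$ with $j$ uniform. Since $V(qe_j)^p\le\E|\varphi\T e_j|^p=1/d$, we have
\[
a^p\le\frac1{2d},\qquad b^p=\inf_P\frac1{2d^2}\sum_{i,j}|P_{ij}|^p\ge\frac{c_p'\,d^{1-p/2}}{2d}.
\]
Multiply $\varphi$ by $(2d)^{1/p}$. Lemma~\ref{lem:rank} then gives the second half of (iv).
\end{proof}

\begin{remark}
Growth with the dimension requires laws more general than Gaussian multiplicative noise. Suppose that the entries of $\Lambda$ are jointly Gaussian and $2\le p<\infty$. Take $V$ from Lemma~\ref{lem:norm} with exponent two. Then $V(\Lambda z)^2$ is a sum of squares of Gaussian variables, and each of these satisfies $\|\xi\|_{L^p}\le\sqrt{p-1}\,\|\xi\|_{L^2}$. Minkowski's inequality and~\eqref{eq:lyap} give
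\[
\rho_p\lin\le\sqrt{p-1}\,\rho_2^*\le\sqrt{p-1}\,\rho_p^*.
\]
\end{remark}

\section{Analysis of the sample-based case}\label{sec:learn}

Assumption~\ref{ass:2} holds throughout this section. As in analyses of empirical dynamic programming~\cite{haskell}, we combine concentration with the monotonicity of the Bellman operator. Concentration is needed only for the deterministic function $W$.

\subsection{The value function and its empirical mean}

\begin{lemma}\label{lem:bellman}
The function $W^{1/p}$ is a norm, and $|x|^p\le W(x)\le H|x|^p$ with $H<\infty$. Moreover,
\[
W(x)=\min_uF(x,u),\qquad\text{where } F(z)=|z|^p+\E W(\Lambda z).
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\eta=\epsilon/(8H)$ and let $N$ be as in Theorem~\ref{thm:learn}. With probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\Big|\frac1N\sum_{i=1}^NW(\Lambda^{(i)}z)-\E W(\Lambda z)\Big|\le\eta|z|^p\qquad\text{for all }z.
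\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
We work on the event~\eqref{eq:conc}. Let $\widehat F_j(z)$ be the expression minimized at stage $j$ of Algorithm~\ref{alg:1}.

\medskip\noindent{\bf Step 1.} Put $b_j=(1-1/H)^j$ and $a_j=(1-b_j)/(1+\eta)$. We claim that
\[
a_jW\le\widehat W_j\le W/(1-\eta).
\]
This is clear for $j=0$. If it holds for $j$, then~\eqref{eq:conc} gives
\begin{equation}\label{eq:sand}
a_jF(z)+b_j|z|^p\le\widehat F_j(z)\le F(z)/(1-\eta).
\end{equation}
Minimize over $u$, and use $|z|^p\ge W(x)/H$ and $a_j+b_j/H\ge a_{j+1}$. This gives the claim for $j+1$.

\medskip\noindent{\bf Step 2.} The choice of $l$ gives $b_l\le\eta\le1/8$. Let $z=(x,\widehat\psi(x))$, which minimizes $\widehat F_l(x,\cdot)$. By~\eqref{eq:sand},
\[
F(z)\le\frac{1+\eta}{(1-\eta)^2}W(x)\le(1+4\eta)W(x)\le W(x)+\frac\epsilon2|z|^p .
\]
Hence, under $\widehat\psi$,
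\begin{equation}\label{eq:drift}
\E[W(x_{t+1})\mid x_t]\le W(x_t)-(1-\epsilon/2)|z_t|^p .
\end{equation}
Summing over $t$ proves (i), since $(1-\epsilon/2)^{-1}\le1+\epsilon$.

\medskip\noindent{\bf Step 3.} Inequality~\eqref{eq:drift} also gives
\[
\E|z_t|^p\le2\E W(x_t)\le2H\Big(1-\frac1{2H}\Big)^t|x|^p .
\]
By Minkowski's inequality, $\|J\|_{L^{p/2}}\le C|x|^2$ under $\widehat\psi$. For the control in (ii), the states up to time $T$ are bounded. Applying the last estimate from time $T$ shows that $\E[J^{p/2}]<\infty$. It also bounds the expected cost after time $T$ by $C\,\E|x_T|^2$, which tends to zero. The expected cost before time $T$ increases to the expected cost of $L$. This proves (ii).
\end{proof}

\section{Conclusions}

For vector systems with random parameters, the optimality of linear feedback is special to the second moment. For every $p\ge1$ the worst loss is the constant $\lambda_p(n)$. Linear policies can create heavy tails that a simple nonlinear feedback removes, and a feedback with the missing moments can be learned from samples. Two questions remain open: the exact constant for $p<1$, and whether such a feedback can be evaluated in time polynomial in $n$, $m$ and $H$.

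\appendix
\section{Proof of technical results}\label{sec:app}

\subsection{Proofs in Section~\ref{sec:ex}}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\mathcal G_t$ be generated by $\omega_0$, $v_1,\dots,v_{t-1}$ and $\varphi_1,\dots,\varphi_t$. Then $\mathcal F_{t-1}\subset\mathcal G_t$ and $Y_t$ is $\mathcal G_t$-measurable. The pair $(v_t,\varphi_{t+1})$ is independent of $\mathcal G_t$. In particular, $\|x_t\|_{L^p}=\|Y_t\|_{L^p}\|v\|_{L^p}$.

{\bf For 1.} The recursion follows from $z_t=Y_t(v_t,\psi(v_t))$. On each of the finitely many lines spanned by values of $v$, choose $\psi$ linear and attaining the minimum that defines $V$. Put $\psi=0$ elsewhere. Then $\|Y_{t+1}\|_{L^p}=a\|Y_t\|_{L^p}$.

{\bf For 2.} Fix $y\in\R$, a vector $w$ and a matrix $L$. Put $X=y\varphi\T(v,-Lv)$ and $X'=\varphi\T(0,w)$. We claim that $\|X+X'\|_{L^p}\ge\|X\|_{L^p}$.

If $p\ge1$, the symmetry of $v$ shows that $X+X'$ and $-X+X'$ have the same law. The claim then follows from the triangle inequality.

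If $p<1$, then $X=0$ on $\{v=0\}$, and $|X+X'|^p\ge|X|^p-|X'|^p$ elsewhere. Since $X'$ is independent of $v$,
\[
\E|X+X'|^p\ge\E|X|^p+(2\Prob(v=0)-1)\,\E|X'|^p\ge\E|X|^p .
\]

Thus $\|X+X'\|_{L^p}\ge b|y|$ in both cases. Apply this conditionally on $\mathcal G_t$, with $(y,w,L)=(Y_t,w_t,L_t)$. It gives $\|Y_{t+1}\|_{L^p}\ge b\|Y_t\|_{L^p}$ for $t\ge1$. Finally $\|Y_1\|_{L^p}\ge V(x)\ge c|x|$, because the values of $\varphi$ span $\R^{n+m}$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:price}}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Consider sequences $\zeta=(z_t)_{t\ge0}$ that satisfy the recursion~\eqref{eq:sys} from some initial state, with $z_t$ a Borel function of $\Lambda_1,\dots,\Lambda_t$. Let $\mathcal Z$ be the set of those with
\[
\|\zeta\|:=\Big(\sum_{t\ge0}r^{-pt}\,\E\|z_t\|_p^p\Big)^{1/p}<\infty .
\]
We identify sequences that agree almost surely. The recursion is linear, so $\mathcal Z$ is a linear subspace of an $L^p$ space.

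Every $x$ is the initial state of an element of $\mathcal Z$. Indeed, $r>\rho_p^*$ and Remark~\ref{rk:z} provide a control for which the sum is finite. By Fubini's theorem it stays finite for some fixed value of $\omega_0$.

Every $z\in\R^{n+m}$ is the first term of an element of $\mathcal Z$. To see this, let $\zeta^{(i)}\in\mathcal Z$ start from the state $e_i$. From time one, continue with $\sum_i(\Lambda_1z)_i\,\zeta^{(i)}(\Lambda_2,\Lambda_3,\dots)$. The norm is finite by Assumption~\ref{ass:1}.

Define $G(z)=\inf\{\|\zeta\|:\zeta\in\mathcal Z,\ z_0=z\}$. Since $G(z)\ge\|z\|_p$, this is a norm, or a $p$-norm if $p<1$. For $p=2$ it is a quotient of an inner product norm, so it comes from an inner product.

Let $\zeta\in\mathcal Z$ have first term $z$. For almost every fixed value of $\Lambda_1$, the shifted sequence $(z_{t+1})_{t\ge0}$ is an element of $\mathcal Z$ with initial state $\Lambda_1z$. Its norm is therefore at least $V(\Lambda_1z)$. Taking the $L^p$ norm over $\Lambda_1$ gives $\|V(\Lambda z)\|_{L^p}\le r\|\zeta\|$. This proves~\eqref{eq:key}.

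Now let $p\ge1$ and $0<\delta<1$. Take a finite $\delta$-net of the unit sphere of $G$. For each point of the net, choose an element of $\mathcal Z$ with that first term and norm at most $1+\delta$. Let $Z_0$ be the span of these elements. The net spans $\R^{n+m}$, so $Z_0$ induces a quotient norm $G_0\ge G$. The number $M=\max_{G(z)=1}G_0(z)$ satisfies $M\le1+\delta+\delta M$. Hence $G_0\le\frac{1+\delta}{1-\delta}G$.

Finally, approximate a basis of $Z_0$ by simple functions. This maps $Z_0$, with distortion arbitrarily close to one, into the span of finitely many disjoint indicators. That span is isometric to some $\ell_p^d$. For small $\delta$, a suitable multiple of the resulting quotient norm is the required $G'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Write $V(x)=\min_uG(x,u)$.

{\bf For 1.} Let $G$ be induced by $\pi\colon Z\to\R^{n+m}$, and let $q$ be the $x$-component of $\pi$. Then $V$ is the quotient norm induced by $q$. So there is $T$ with $qT=I$ and $\|Tx\|_p\le\lambda_p(n)V(x)$. We have $\pi Tx=(x,-Lx)$ for some $L$, and $G(\pi Tx)\le\|Tx\|_p$. This gives the constant $\lambda_p(n)$.

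The dual of $(\R^{n+m},G)$ is isometric to a subspace of $Z^*=\ell_{p'}^d/Z^\perp$. Its norm therefore belongs to $\mathcal Q_{p'}$. Apply the previous paragraph to the dual norm, with the two blocks exchanged. We obtain a matrix $D$ such that $(\xi,y)\mapsto(Dy,y)$ has norm at most $\lambda_{p'}(m)$. The adjoint of this map is $(x,u)\mapsto(0,D\T x+u)$. Subtracting it from the identity gives the map $(x,u)\mapsto(x,-D\T x)$, of norm at most $1+\lambda_{p'}(m)$. Take $L=D\T$.

{\bf For 2.} We use John's theorem~\cite{ball} for the smallest ellipsoid containing the compact symmetric set $\{V\le1\}$. After a linear change of the $x$-coordinates, it gives $|x|\le V(x)$ for all $x$. It also gives points $y_i$ with $|y_i|=V(y_i)=1$ such that $I$ is a nonnegative combination of the matrices $y_iy_i\T$.

By the theorem of Batson, Spielman and Srivastava~\cite{bss}, any such decomposition of $I$ can be reweighted by numbers $s_i\ge0$, at most $4n$ of them nonzero, so that
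\[
I\preceq\Gamma:=\sum_is_iy_iy_i\T\preceq9I .
\]
Choose $z^{(i)}=(y_i,u^{(i)})$ with $G(z^{(i)})=1$. Put $\beta_i=s_i\langle y_i,\Gamma^{-1}x\rangle$. The vector $\sum_i\beta_iz^{(i)}$ is linear in $x$ and has first component $x$, so it equals $(x,-Lx)$ for some $L$. By the Cauchy--Schwarz inequality,
\[
\sum_i|\beta_i|\le(\tr\Gamma)^{1/2}(x\T\Gamma^{-1}x)^{1/2}\le3\sqrt n\,V(x).
\]
To finish, note that $G(x,-Lx)\le(\sum_i|\beta_i|^p)^{1/p}\le(4n)^{1/p-1}\sum_i|\beta_i|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
{\bf Upper bound.} We adapt Lewis's argument~\cite{lewis} to quotient maps. Let $1<p<\infty$ and $Z\subset\ell_p^d$. View a linear map $T\colon\R^n\to Z$ as a $d\times n$ matrix with rows $\tau_i$. Maximize $\det(qT)$ subject to $\sum_i|\tau_i|^p=n$. The maximum is positive. Replacing $q$ by $(qT)^{-1}q$, which has the same kernel, we may assume that $qT=I$ at the maximizer.

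By Lagrange's rule there is $\mu$ such that
\[
\tr(qT')=\mu\sum_i|\tau_i|^{p-2}\langle\tau_i,\tau_i'\rangle
\]
for every $T'\colon\R^n\to Z$ with rows $\tau_i'$. Terms with $\tau_i=0$ are omitted. Taking $T'=T$ gives $\mu=1$. Put $c_i=|\tau_i|^p$ and $\nu_i=\tau_i/|\tau_i|$. Taking $T'=zy\T$ gives
\begin{equation}\label{eq:lewis}
\langle qz,y\rangle=\sum_ic_i^{1/p'}\langle\nu_i,y\rangle z_i\qquad(z\in Z,\ y\in\R^n).
\end{equation}
With $z=Ty$ this reads $\sum_ic_i\langle\nu_i,y\rangle^2=|y|^2$. Also $\sum_ic_i=n$. Hence, for $1\le s<\infty$,
\[
\Big(\sum_ic_i|\langle\nu_i,y\rangle|^s\Big)^{1/s}\le n^{(1/s-1/2)_+}|y| .
\]
For $s\le2$ this is H\"older's inequality, and for $s\ge2$ it follows from $|\langle\nu_i,y\rangle|\le|y|$.

Taking $s=p$ gives $\|Ty\|_p\le n^{(1/p-1/2)_+}|y|$. Taking $s=p'$ and applying H\"older's inequality to~\eqref{eq:lewis} gives $|qz|\le n^{(1/2-1/p)_+}\|z\|_p$. So $\|Tq\|\le n^\alpha$. The cases $p=1,\infty$ follow by continuity in $p$, with $Z\subset\R^d$ and $q$ fixed.

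{\bf Lower bound.} Let $P$ be a projection with kernel $E_-$, so that~\eqref{eq:had} holds. Some $j$ has $P_{jj}\ge\frac12$. Then $\|Ph_j\|_p\ge\sqrt d/2$, while $\|h_j\|_p=d^{1/p}$. Hence $\|P\|\ge d^{1/2-1/p}/2$.

Also $\sum_{i,j}|P_{ij}|\ge\tr(PS)=d^{3/2}/2$. So some column of $P$ has $\ell_1$ norm at least $\sqrt d/2$, and hence $\ell_p$ norm at least $d^{1/p-1/2}/2$. Together these estimates give $\|P\|\ge d^\alpha/2$.

The sequence $\lambda_p(n)$ is nondecreasing in $n$. Indeed, a projection on $Z\oplus_p\R$ with kernel $\ker q\oplus\{0\}$ compresses to a projection on $Z$ with kernel $\ker q$ and no larger norm. Choosing $d$ with $d/2\le n<d$ now gives $\lambda_p(n)\ge n^\alpha/2$.

{\bf The case of equality with one.} The upper bound gives $\lambda_p(n)=1$ if $p=2$ or $n=1$. Let $p\ne2$, and consider projections on $\ell_p^3$ whose kernel is spanned by $\mathbf 1=(1,1,1)$. Averaging such a projection over conjugation by permutations does not increase its norm. The average is the map that subtracts the mean. This map sends each $e_1-c\mathbf 1$ to $e_1-\frac13\mathbf 1$. But $c=\frac13$ does not minimize $\|e_1-c\mathbf 1\|_p$. For finite $p$ that would require $2^{p-1}=2$, and for $p=\infty$ the minimizer is $\frac12$. Hence $\lambda_p(2)>1$, and monotonicity covers all $n\ge2$.

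{\bf The endpoints.} Taking adjoints shows that $\lambda(Z,q)$ is the least norm of a projection of $Z^*$ onto the $n$-dimensional subspace $(\ker q)^\perp$. Hence $\lambda_p(n)\le\lambda(n)$. With $Z=\ell_1^d$, every $n$-dimensional subspace of $\ell_\infty^d$ arises in this way, so $\lambda_1(n)=\lambda(n)$. Finally, $\ell_1^d$ embeds isometrically in $\ell_\infty^{2^d}$ through inner products with sign vectors. So $\lambda_\infty(n)=\lambda(n)$ as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kashin}]
By Kashin's theorem~\cite{kashin}, there is an absolute constant $c_0>0$ such that $\R^{d}$, $d=2n$, has an $n$-dimensional subspace $E$ on which $\|y\|_1\ge c_0\sqrt d\,|y|$. H\"older's inequality gives $\|y\|_1\le\|y\|_p^\theta|y|^{1-\theta}$ with $\theta=p/(2-p)$. Therefore
\[
\|y\|_p^p\ge c_0^{2-p}d^{1-p/2}|y|^p\qquad(y\in E).
\]
Let $P$ be a projection with kernel $E^\perp$. Its rows lie in $E$. It is the identity on an $n$-dimensional subspace, so $n$ of its singular values are at least one. By concavity of $t\mapsto t^{p/2}$,
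\[
\sum_i\big((PP\T)_{ii}\big)^{p/2}\ge\tr\big((PP\T)^{p/2}\big)\ge n .
\]
Applying the first display to each row of $P$ and summing proves the lemma, with $c_p'=c_0^{2-p}/2$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:learn}}

\begin{proof}[Proof of Lemma~\ref{lem:bellman}]
The function $W$ is finite by Remark~\ref{rk:z}, since $\rho_p^*<1$. Put $W_0=0$ and
\[
W_{j+1}(x)=\min_u\{|z|^p+\E W_j(\Lambda z)\}.
\]
These are the finite-horizon value functions, so they increase to a limit $W_\infty\le W$. By induction, $W_j^{1/p}$ is a norm dominating $|\cdot|$ for $j\ge1$. The same is then true of $W_\infty^{1/p}$.

All minimizers satisfy $|u|^p\le W(x)$. On this compact set the minimized expressions converge uniformly, by Dini's theorem. Hence
\[
W_\infty(x)=\min_u\{|z|^p+\E W_\infty(\Lambda z)\}.
\]
The minimizer is unique and continuous in $x$. Summing this identity along its closed loop shows that its cost is at most $W_\infty(x)$. Thus $W=W_\infty$.
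\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By homogeneity it suffices to consider $|z|=1$. Put $D=HK^p$. The map $z\mapsto W(\Lambda z)^{1/p}$ is a seminorm bounded by $D^{1/p}|z|$. So on the unit ball, $W(\Lambda z)$ takes values in $[0,D]$ and is $pD$-Lipschitz.

Take an $\eta/(4pD)$-net of the unit sphere with at most $(12pD/\eta)^{n+m}$ points. At each point, Hoeffding's inequality bounds the probability of a deviation larger than $\eta/2$ by $2\exp(-N\eta^2/(2D^2))$. For the stated $N$, the union of these events has probability at most $\delta$. Passing from the net to the sphere adds at most $\eta/2$ to the deviation.
\end{proof}

\end{document}
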